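# NO TIPPING POINT IN THE PLANE: LEADING DYNAMICS WITH ARBITRARILY WEAK ADVICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advertising a good solution can lead best-response dynamics out of a bad equilibrium. In party affiliation games, which include consensus and cut games, advertising is known to have a tipping point: on some networks it fails unless players take the advice at least half of the time. We show that the tipping point disappears on planar networks, and on every class of networks that excludes a fixed minor, with no bound on the degrees. If players take the advice with *any* constant probability $\alpha>0$, then within $O(n\log n)$ steps the cost falls to a constant multiple of the advertised cost, and it stays there forever, even if the campaign ends. The multiple does not depend on $\alpha$. It is $7+\delta$ for planar graphs, and in consensus games the optimum is reached exactly. A weak campaign therefore costs only time. We show that this time can be a tower of exponentials in $1/\alpha$ of any fixed height, already on graphs of bounded treewidth. We also show that every $\alpha>1/2$ gives a constant factor in expectation on all graphs, so the tipping point of a minor-closed class is either $0$ or $1/2$.

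**Key words.** dynamics in games, party affiliation games, price of anarchy, planar graphs, treedepth

**AMS subject classifications.** 91A43, 68Q25, 05C83, 60K35

## 1. Introduction.

In a party affiliation game, $n$ players sit at the vertices of a graph and each picks one of two colors. Every edge asks its endpoints either to agree or to disagree, and a player pays for each of her edges whose request is not met. The social optimum is always an equilibrium. Yet even on planar graphs, best-response dynamics can get stuck at equilibria that are $\Omega(n)$ times more expensive.

Balcan, Blum, and Mansour [4] proposed to escape such states by advertising. A planner announces a good solution. When her turn comes, each player takes the advice with probability at least $\alpha$, and otherwise plays a best response. For party affiliation games they found a tipping point at $\alpha=1/2$. Above it, they proved that the campaign succeeds under any of several assumptions on the game. Below it, the campaign can fail completely. This is a demanding requirement, since it asks selfish players to obey the planner more often than they act for themselves.

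They also noticed an exception: for consensus games on a line or a grid, any $\alpha>0$ will do [4, Theorem 21]. There the reason is specific to the graph. Once the corners of a unit cube all take the advice, none of them ever wants to leave it.

In this work we ask whether that exception is in fact the rule. *Can a network drawn in the plane have a tipping point at all?* The argument for the grid meets three obstacles. First, a player may belong to no small self-supporting group, as the root of a deep tree shows. Second, a player may have very many neighbors, who will essentially never take the advice together. Third, outside consensus games even the optimum violates some edges. These edges push players away from the advice, and one must show that the damage does not spread.

We show that the answer is nevertheless no. On planar networks the strength of the campaign does not even enter the guarantee on cost.

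### 1.1. Our results.

Our main result (Theorem 6) applies to every *fragile* class of graphs, defined in section 2.1. Examples are planar graphs, graphs excluding any fixed minor, and graphs of polynomial growth. For any constant $\alpha>0$, any advertised solution and any initial state, with high probability $O(n\log n)$ steps bring the cost to at most $2D+1+\delta$ times the advertised cost. Here $D$ bounds the ratio of edges to vertices in subgraphs, so $D=3$ in the plane. If the advertised solution violates no edge, it is reached exactly. The number of steps has optimal order in $n$. The guarantee is also permanent: it survives any later mixture of best responses and advice-following, in any order. In particular, it holds in both the learn-then-decide and the smoothly adaptive models of [4].

Like the result for grids in [4], this theorem assumes that a best-responding player who is indifferent keeps her color. For ties broken at random we prove a weaker statement: in consensus games on connected graphs from these classes, $O(n)$ steps convert all but an arbitrarily small fraction of the players (Theorem 8).

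For general graphs we show that any $\alpha>1/2$ gives expected cost $O(\mathbf{OPT}/(2\alpha-1))$ after $O(n\log n)$ steps (Theorem 9). Previous bounds needed high degrees, polynomial growth, or an optimum that is cheap for every player [4, Theorems 18, 24, and 23].

Finally, we study how the time depends on $\alpha$. With bounded degrees it is polynomial in $1/\alpha$ (Theorem 7). Without them our proof gives a tower of exponentials, and perhaps surprisingly, a tower is necessary. For every $k$ there are games of treewidth less than $2^{k+1}$ that resist optimal advice for a time that is a tower of height $k$ (Theorem 11).

### 1.2. Related work.

*Advertising.* The model is due to Balcan, Blum, and Mansour [4], and their Theorems 21 and 24 are the closest results to ours. The first allows any $\alpha>0$ but covers only consensus on $d$-dimensional grids, with a proof that takes order $n^{2^d}$ steps or more. The second covers party affiliation games on graphs of polynomial growth, but needs $\alpha>1/2$ and applies only to the learn-then-decide model. For players who keep their color when indifferent, Theorem 6 strengthens both. Advertising has also been studied in network creation games [6] and in covering and packing games [5].

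*Biased opinion dynamics.* Anagnostopoulos et al. [1] study the consensus case of the same process with random tie-breaking. For every $\alpha>0$ they prove an $O(n\log n/\alpha)$ bound on cycles and a polynomial bound on trees of logarithmic degree. For $\alpha<1/2$ they prove a lower bound exponential in the minimum degree. Lesfari, Giroire, and Pérennes [12] use stable vertex sets to prove a polynomial bound on cubic graphs, and they exhibit sparse networks that need exponential time. Sparsity alone is therefore not enough. When all degrees are odd there are no ties, and Theorem 6 applies to this process unchanged. It gives $O(n\log n)$ on cubic planar graphs, and on trees with arbitrary odd degrees.

*Local interaction.* Conventions are known to spread quickly through close-knit groups when they have an advantage in the payoffs [10, 15, 13]; see [2] for general networks. Here the advertised action has no such advantage. Hutchcroft, Rospuskova, and Tamuz [11] show that on bounded-degree amenable graphs, a logit dynamics coordinates all but a small fraction of the edges in bounded time. That guarantee is additive, like our Theorem 8, whereas Theorem 6 is multiplicative. Our closed sets generalize the complements of Morris's cohesive sets, and Lemma 3 adapts the boundary-counting argument familiar from his work [14].

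*Graph decompositions.* Deleting a light set of vertices to simplify a planar graph goes back to Baker [3]. We use the versions due to DeVos et al. [7], Dvořák [8], and Dvořák and Sereni [9]. They appear only in the analysis. Neither the planner nor the players need to know them.

### 1.3. Organization.

Section 2 defines the model and the graph classes. Section 3 proves the main theorem and its extensions. Section 4 treats general graphs, and section 5 proves the lower bound. Section 6 lists open questions.

## 2. Preliminaries.

A *party affiliation game* is played on a simple graph $G=(N,E)$ with $|N|=n$, whose edges are labeled positive or negative. Each player chooses red or blue. A positive edge is *violated* if its endpoints differ, and a negative edge is violated if they agree. A player's cost is her number of violated edges. Following [4], the social cost $\mathtt{cost}(s)$ is one plus the sum of the players' costs, and $\mathbf{OPT}$ is its minimum. In a *consensus game* all edges are positive.

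The planner advertises a joint action $s^{ad}$, and play starts in an arbitrary state. In each step a uniformly random player moves. She either takes the advice, by playing her action in $s^{ad}$, or plays a best response. Except in section 3.3.2, a best-responding player switches only if this strictly lowers her cost, that is, if more than half of her edges are violated.

The dynamics is *$(T,\alpha)$-good* if in each of the first $T$ steps the mover takes the advice with probability at least $\alpha$, conditioned on the history. After step $T$, both the order of the moves and the choice between the two options are arbitrary. This covers the smoothly adaptive model of [4]. It also covers their *learn-then-decide* model, in which every player commits at step $T$ to one option for good.

We call a player a *follower* if she currently plays her advertised action, and a *deviator* otherwise. We write $X$ for the current set of deviators. An edge is *bad* if $s^{ad}$ violates it and *good* otherwise. Let $d(v)$ be the degree of $v$, let $b(v)$ be her number of bad edges, and let $g(v,S)$ be the number of good edges from $v$ to $S$. With $b=\sum_v b(v)$ we have $\mathtt{cost}(s^{ad})=1+b$. A good edge between two followers is not violated, so

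$$\text{a follower } v \text{ has at most } b(v)+g(v,X) \text{ violated edges.} \tag{2.1}$$

It is convenient to run the dynamics in continuous time. Each player moves at the rings of an independent Poisson clock of rate 1. Each move carries an independent uniform mark $U\in[0,1]$, and a mover whose current probability is $p$ takes the advice if $U\le p$. The move is *forced* if $U\le\alpha$ and *free* otherwise. Forced and free moves form independent Poisson processes of rates $\alpha$ and $1-\alpha$, however the players adapt. During the first $T$ steps, every forced move takes the advice. We use "time" for continuous time and "step" for a single move.

### 2.1. Classes of networks studied.

A graph has *treedepth* at most $h$ if its vertices can be arranged in a rooted forest with at most $h$ levels so that every edge joins a vertex to one of its ancestors. For example, stars have treedepth 2. The following notion is known as fractional treedepth-fragility [9].

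DEFINITION 1. *A class $\mathcal C$ of graphs is* fragile *if for every $\epsilon>0$ there is an $h$ with the following property. For every $G\in\mathcal C$ and all nonnegative vertex weights $w$, there is a set $Z$ with $w(Z)\le\epsilon\, w(N)$ such that $G-Z$ has treedepth at most $h$.*

The next lemma collects known facts; see Appendix A.

LEMMA 1. *The following classes are fragile:*

- *graphs excluding a fixed minor;*
- *graphs of bounded degree whose $m$-vertex induced subgraphs have balanced separators of size $O(m^{1-\beta})$, for a fixed $\beta>0$;*
- *graphs whose balls of radius $r$ have $O(r^d)$ vertices, for a fixed $d$.*

*Every fragile class has a constant $D\ge1$ such that, in each of its graphs, any vertex set $S$ spans at most $D|S|$ edges.*

We call such a $D$ a *density bound* for the class. For planar graphs we can take $D=3$.

## 3. Weak advice on fragile networks.

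The set of deviators fluctuates, and we do not track it directly. We track a larger set from which deviation can never escape, and show that this set shrinks geometrically until its size is comparable to the advertised cost. To shrink it, we do not need a whole group to take the advice at one moment. It is enough that every two *adjacent* members are followers at a common moment. Small treedepth makes this likely for most players, whatever their degrees.

### 3.1. Closed sets.

Call $S\subseteq N$ *closed* if every $v\notin S$ satisfies
$$b(v)+g(v,S)\le d(v)/2 .$$
Starting from any set $A$ and repeatedly adding a vertex that breaks this condition, we arrive at the smallest closed superset of $A$. We denote it by $\mathrm{cl}(A)$. Let $\partial(S)$ be the number of good edges leaving $S$, and measure sets by
$$\phi(S)=|S|+\partial(S).$$

LEMMA 2. *If $X\subseteq S$, then the current cost is at most $1+b+2D\,\phi(S)$. If moreover $S$ is closed, then $X\subseteq S$ holds forever after.*

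*Proof.* Every violated edge is either bad or a good edge with an endpoint in $S$. There are $b/2$ edges of the first kind and at most $D|S|+\partial(S)\le D\phi(S)$ of the second. Each is paid for twice, which gives the bound.

If $S$ is closed and $X\subseteq S$, then by (2.1) at most half of the edges of any $v\notin S$ are violated. So $v$ remains a follower whichever option she takes. ∎

LEMMA 3. *For every $A\subseteq N$ we have $\phi(\mathrm{cl}(A))\le\phi(A)+b$.*

*Proof.* Suppose that $v$ is added to the current set $S$. Since $d(v)=b(v)+g(v,S)+g(v,N\setminus S)$, we have $b(v)+g(v,S)>g(v,N\setminus S)$. These are integers, so the change in $\phi$ is
$$1+g(v,N\setminus S)-g(v,S)\le b(v).$$
Summing over the added vertices proves the claim. ∎

### 3.2. Overlapping holds.

A *hold* of $v$ is a nonempty closed interval of time throughout which $v$ is a follower. The following is our key lemma.

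LEMMA 4. *Suppose that $S$ is closed, that $X\subseteq S$ at time $t_0$, and that $A\subseteq S$. Suppose that every $v\in S\setminus A$ has a hold $I_v\subseteq[t_0,t_1]$, and that $I_u\cap I_v\neq\emptyset$ for all adjacent $u,v\in S\setminus A$. Then $X\subseteq\mathrm{cl}(A)$ at time $t_1$.*

*Proof.* By Lemma 2, players outside $S$ remain followers. We claim that no $v\in S\setminus\mathrm{cl}(A)$ deviates at any time after the start of $I_v$. Otherwise, let $t$ be the first time at which some such $v$ does so. Then $t$ lies after the end of $I_v$.

Consider a neighbor $u\in S\setminus\mathrm{cl}(A)$ of $v$. Since $I_u$ meets $I_v$, the hold of $u$ started before $t$. By the choice of $t$, she is a follower at time $t$. Thus all deviating neighbors of $v$ lie in $\mathrm{cl}(A)$. By (2.1), just before her move $v$ has at most $b(v)+g(v,\mathrm{cl}(A))\le d(v)/2$ violated edges. So she does not switch, a contradiction. ∎

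To find holds, divide time into *rounds*, where round $i$ is the interval $(i-1,i]$. A player is *loyal* in a round if she makes at least one forced move and no free move in it. These events are independent across players and rounds, and each has probability
$$q=(1-e^{-\alpha})\,e^{-(1-\alpha)}\ge\alpha/e .$$
As long as forced moves take the advice, a player who is loyal in rounds $i,\dots,j$ has the hold $[i,j]$.

LEMMA 5. *For every $h$ and all $\epsilon,\alpha\in(0,1)$ there is an integer $\ell$ with the following property. Let $H$ be a subgraph of treedepth at most $h$, and fix $\ell$ consecutive rounds of the campaign. From the clocks and marks of these rounds one can select a set of* lucky *vertices of $H$, each with a hold inside these rounds, so that adjacent lucky vertices have intersecting holds. Each vertex of $H$ is lucky with probability at least $1-\epsilon$.*

*Proof.* Take a forest witnessing the treedepth, with the roots at level 1. Define
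$$\ell_h=1,\qquad \ell_{i-1}=\ell_i\left\lceil q^{-\ell_i}\ln(h/\epsilon)\right\rceil,\qquad \ell=\ell_0 .$$
Going down the forest, we try to give each vertex $v$ at level $i$ a stretch of $\ell_i$ consecutive rounds. Take the stretch of its parent, or all $\ell$ rounds if $v$ is a root, and cut it into pieces of $\ell_i$ rounds. Give $v$ the first piece in which she is loyal throughout. If there is none, then $v$ and all its descendants are unlucky. Vertices that receive a stretch are lucky.

The parent's stretch does not depend on the clock or marks of $v$. Hence, given that it exists, the attempt at $v$ fails with probability
$$(1-q^{\ell_i})^{\ell_{i-1}/\ell_i}\le\epsilon/h .$$
A union bound over $v$ and its ancestors shows that $v$ is unlucky with probability at most $\epsilon$. Of two adjacent vertices, one is an ancestor of the other. So if both are lucky, their stretches are nested, and so are their holds. ∎

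We can now prove our main result.

THEOREM 6. *Let $\mathcal C$ be a fragile class with density bound $D$, and let $\alpha,\delta\in(0,1)$. There is a constant $C$ such that the following holds for every party affiliation game on a graph in $\mathcal C$ with $n\ge2$ players, every $s^{ad}$, and every initial state. If the dynamics is $(T,\alpha)$-good for $T=\lceil Cn\log n\rceil$, then with probability at least $1-1/n$, the cost at* all *steps $T'\ge T$ is at most*
$$(2D+1+\delta)\cdot\mathtt{cost}(s^{ad}).$$
*If $s^{ad}$ violates no edge, then on the same event the state equals $s^{ad}$ at all these steps.*

*Proof.* By Lemma 2, it suffices to show that $X$ enters a suitable closed set within $T$ steps. This event concerns only the first $T$ steps, so we may assume that the campaign continues forever.

Let $w(v)=1+g(v,N)$. For every set $S$ we have
$$\phi(S)\le w(S)\le(2D+1)\,\phi(S), \tag{3.1}$$
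because $w(S)-\phi(S)$ is twice the number of good edges inside $S$. Put $\rho=\delta/(6D)$ and $\epsilon=\rho/(4(2D+1))$. Take $h$ from Definition 1 and then $\ell$ from Lemma 5. Group the rounds into *phases* of $\ell$ rounds each.

We maintain a closed set $S\supseteq X$, starting from $S=N$. At the start of a phase, apply Definition 1 with weights $w$ on $S$ and $0$ elsewhere. This gives a set $Z$ with $w(Z\cap S)\le\epsilon w(S)$ such that $G-Z$ has treedepth at most $h$. Apply Lemma 5 to $G-Z$ and the rounds of this phase. Let $A$ consist of the vertices of $S$ that are in $Z$ or are unlucky.

Conditioned on the past, $\mathbf E[w(A)]\le2\epsilon w(S)$. Call the phase *successful* if $w(A)\le4\epsilon w(S)$. By Markov's inequality, this has conditional probability at least $1/2$.

After an unsuccessful phase we keep $S$, which still contains $X$ by Lemma 2. After a successful phase we replace $S$ by $\mathrm{cl}(A)$, which contains $X$ by Lemma 4. In that case Lemma 3 and (3.1) give
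$$\phi(\mathrm{cl}(A))\le w(A)+b\le4\epsilon(2D+1)\,\phi(S)+b=\rho\,\phi(S)+b .$$
Initially $\phi(S)=n$, and $\rho\le1/2$. So after at least $1+\log_2n$ successful phases,
$$\phi(S)\le\rho+\frac{b}{1-\rho}. \tag{3.2}$$
If $b=0$, this forces $S=\emptyset$, and the state is $s^{ad}$ from then on. If $b\ge1$, it gives $\phi(S)\le(1+3\rho)b$. By Lemma 2, the cost is from then on at most
$$1+b+2D(1+3\rho)b\le(2D+1+\delta)(1+b).$$

It remains to count steps. Let $J=\lceil8(1+\log_2n)\rceil$. By the Azuma–Hoeffding inequality, at least $J/4$ of the first $J$ phases succeed, except with probability $e^{-J/8}\le1/(2n)$. The number of steps in these phases is Poisson with mean $n\ell J$. It exceeds $2n\ell J=O(n\log n)$ with probability at most $e^{-n\ell J/3}\le1/(2n)$. ∎

*Remarks.* The order $n\log n$ is optimal. Take the consensus game of [4] on $n/4$ disjoint 4-cycles, each colored red, red, blue, blue. For a small constant $c$, after $cn\log n$ steps there are with high probability $n^{\Omega(1)}$ cycles in which nobody has moved, while $\mathbf{OPT}=1$.

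Also, the proof uses only two facts about the bad edges: they include all edges violated by $s^{ad}$, and the remaining edges form a subgraph of a graph in $\mathcal C$. Thus we may add $m$ arbitrary long-range links to a planar network and declare them bad. The bound becomes $(7+\delta)(\mathtt{cost}(s^{ad})+2m)$.

### 3.3. Extensions.

#### 3.3.1. Bounded degrees.

With bounded degrees there is no need to nest the holds. As a result, even $\alpha=1/\mathrm{poly}(n)$ works in polynomial time.

THEOREM 7. *If the graphs in $\mathcal C$ have bounded degree, then Theorem 6 holds with $C=O(\alpha^{-\kappa})$, where $\kappa$ and the implied constant depend only on $\mathcal C$ and $\delta$.*

*Proof.* Let $\Delta$ bound the degrees. Removing the root of a connected graph of treedepth $h$ leaves at most $\Delta$ components of smaller treedepth. By induction, each component of $G-Z$ has at most $\kappa=1+\Delta+\dots+\Delta^{h-1}$ vertices.

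In place of Lemma 5, use phases of $\ell=\lceil q^{-\kappa}\ln(1/\epsilon)\rceil$ rounds. Call the vertices of a component lucky if there is a round in which all of them are loyal. The end of that round is a common hold, and each vertex is lucky with probability at least $1-\epsilon$. The rest of the proof is unchanged. ∎

#### 3.3.2. Random tie-breaking.

Suppose now that an indifferent player picks a color uniformly at random, as in [1]. Closed sets then no longer confine the deviators. Overlapping holds still give an additive guarantee, if we replace $\mathrm{cl}(A)$ by a logit (heat-bath) dynamics in which $A$ always deviates.

THEOREM 8. *Let $\mathcal C$ be fragile and let $\alpha,\delta\in(0,1)$. There is a constant $C$ such that the following holds for all large $n$. Consider a consensus game with random tie-breaking on a connected graph in $\mathcal C$, with $s^{ad}$ optimal. If $T\ge Cn$ and the dynamics is $(T,\alpha)$-good, then with probability at least $1-\delta$, at step $T$ there are at most $\delta n$ deviators and the cost is at most $1+\delta n$.*

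*Proof.* All edges are good. We use the marks to break ties: an indifferent mover with probability $p$ ends up deviating if $U>(1+p)/2$. A mover can therefore end up deviating in only two cases:

- most of her neighbors deviate, and $U>\alpha$;
- exactly half of them deviate, and $U>(1+\alpha)/2$.

Let $\lambda=(1-\alpha)/(1+\alpha)$, and let $0<\gamma\le\alpha\lambda$ be a constant to be chosen. For each $A\subseteq N$, define a set-valued chain $Y^A$ that starts at $A$ and uses the same moves and marks. Moves of players in $A$ do nothing. When $v\notin A$ moves, let $j$ be her number of neighbors inside $Y^A$ minus her number outside. She belongs to $Y^A$ after the move exactly when $U>1-r_j$, where
$$r_j=\frac1{1+\gamma^j/\lambda}.$$
Note that $r_0=(1-\alpha)/2$, and that $r_j\ge1-\alpha$ for $j\ge1$. Hence, if all deviating neighbors of a mover lie in $Y^A$ and she ends up deviating, then she also ends up in $Y^A$.

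The chain $Y^A$ is reversible with respect to the weights $\pi(S)=\lambda^{|S|}\gamma^{\partial(S)}$ on supersets of $A$. So at step $T$ it equals $S$ with probability at most $\pi(S)/\pi(A)$. Put $\delta'=\delta/(2D)$. In a connected graph a set is determined, up to complement, by the edges leaving it. Therefore
$$\sum_{S:\ \phi(S)\ge\delta'n}\pi(S)\le\lambda^{\delta'n}\sum_S(\gamma/\lambda)^{\partial(S)}\le2\lambda^{\delta'n}(1+\gamma/\lambda)^{Dn}.$$
For $\zeta\in(0,1)$, there are at most $(e/\zeta)^{\zeta n}$ sets $A$ with $w(A)\le\zeta n$, and each has $\pi(A)\ge\gamma^{\zeta n}$. The probability that *some* such $A$ has $\phi(Y^A)\ge\delta'n$ at step $T$ is thus at most
$$2\left(\frac e{\zeta\gamma}\right)^{\zeta n}\lambda^{\delta'n}(1+\gamma/\lambda)^{Dn}.$$
This is $e^{-\Omega(n)}$ if we choose first $\gamma$ and then $\zeta$ small enough.

Now run one phase of the proof of Theorem 6 with $S=N$. Choose $\epsilon$ so small that the resulting set $A$ has $w(A)\le\zeta n$ with probability at least $1-\delta/2$. For $C=2\ell$, the phase ends before step $T$ with probability $1-e^{-\Omega(n)}$.

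We claim that from the start of her hold onward, each $v\notin A$ lies in $Y^A$ whenever she deviates. A first violation would occur at a move of some $v$ after the end of her hold. By then each of her neighbors is in $A$ or has started her own hold. So all her deviating neighbors lie in $Y^A$, and the move creates no violation.

It follows that, with probability at least $1-\delta$, at step $T$ we have $X\subseteq Y^A$ and $\phi(Y^A)<\delta'n$. The first part of Lemma 2 completes the proof. ∎

## 4. General graphs.

The only minor-closed class not covered by Theorem 6 is the class of all graphs. There every constant $\alpha<1/2$ can fail [4, section 4.4.2]. We show that every $\alpha>1/2$ succeeds, with no assumption on the graph or on the advice.

THEOREM 9. *Consider any party affiliation game, and let the dynamics be $(T,\alpha)$-good with $\alpha>1/2$ and $T\ge3n\ln n/(2\alpha-1)$. Then the expected cost at step $T$ is at most $5\,\mathtt{cost}(s^{ad})/(2\alpha-1)$. In the learn-then-decide model, the same bound holds at every later step.*

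*Proof.* Let $V_t$ be the sum of the degrees of the deviators after $t$ steps. A mover $v$ ends up deviating only if she best responds and $d(v)\le2(b(v)+g(v,X))$. Since $\sum_vg(v,X)\le V_t$, for $t<T$ we get
$$\mathbf E[V_{t+1}]\le\Big(1-\frac1n\Big)\mathbf E[V_t]+\frac{2(1-\alpha)}n\big(b+\mathbf E[V_t]\big)\le\Big(1-\frac{2\alpha-1}n\Big)\mathbf E[V_t]+\frac bn .$$
As $V_0\le n^2$, this gives
$$\mathbf E[V_T]\le\frac1n+\frac b{2\alpha-1}\le\frac{1+b}{2\alpha-1}.$$
The cost at step $T$ is at most $1+b+2V_T$.

In the learn-then-decide model, later best responses do not raise the social cost. A player $v$ who commits to the advice changes color at most once, and only if she deviates at step $T$. This raises the cost by at most $2d(v)$. Hence the cost never exceeds $1+b+4V_T$, and the bound follows. ∎

## 5. A lower bound for very weak advice.

The phase length in Lemma 5 is a tower of exponentials. We now construct games in which this is unavoidable. The idea is to build a gadget that takes a long time to convert, but reverts in constant time whenever the players above it stop taking the advice. To convert the gadget, those players must interrupt every chance of reverting for that entire long time. Waiting for this adds one exponential per level.

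Throughout this section every player takes the advice with probability exactly $\alpha$. Write $\mathrm{tow}_1(x)=x$ and $\mathrm{tow}_{i+1}(x)=\exp(\mathrm{tow}_i(x))$.

### 5.1. The gadget.

Fix integers $k\ge1$ and $L\ge2$. Let $m_i=2^{k-i}$ and $W_i=2m_i-1$, so that $W_{i-1}=W_i+2m_i$ and $W_k=1$.

The gadget $\Gamma_0$ is a single vertex, called a *leaf*. For $1\le i\le k$, the gadget $\Gamma_i$ depends on a multiplicity $M_i$ and consists of:

- *hubs* $H_0,\dots,H_L$, each a set of $m_i$ new vertices;
- *blocks* $1,\dots,L$, where block $j$ is made of $(2L-j)M_i$ disjoint copies of $\Gamma_{i-1}$.

The leaves of $\Gamma_i$ are the leaves of these copies. Every leaf of block $j$ is joined by positive edges to all of $H_{j-1}\cup H_j$. The vertices of $H_0$, at every level of the construction, are called *sources*.

We first study a gadget by itself. Sources are always red. For the other vertices, a forced move turns the mover blue and a free move is a best response. The outside world is represented by an *input*, a fixed integer-valued function of time $\beta(t)\ge-W_i$. A best-responding leaf adds $\beta(t)$ to her number of red neighbors minus her number of blue neighbors. For fixed clocks and marks this process is monotone: a redder initial state or a larger input gives a redder state at all times.

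LEMMA 10. *For every $1\le i\le k$ and $\eta\in(0,1)$ there are constants $R,c>0$ such that the following holds for all small enough $\alpha$. Let $\tau=\mathrm{tow}_i(c/\alpha)$. There are multiplicities $M_1,\dots,M_i=O(\log\tau)$ such that, for any initial state of $\Gamma_i$, any input that is at least $1$ on $[0,R]$, and any $t\in[R,\tau]$, each leaf is red at time $t$ with probability at least $1-\eta$.*

*Proof.* We use induction on $i$. Let $\eta'=\min\{\eta/2,1/(8L)\}$, and let $R'$ and $\tau'$ be the values for $\Gamma_{i-1}$ and $\eta'$. For $i=1$ we take $\tau'=R'=\ln(2/\eta')$. This is valid because a single leaf with positive input is red once she has moved and her latest move was free, which fails at time $R'$ with probability at most $e^{-R'}+\alpha$.

Choose $\theta$ with $Lm_ie^{-\theta}\le\eta/8$. Put $t_j=j(R'+\theta)$ and $R=t_L+R'$. For $j\ge1$, call a vertex of $H_j$ *ready* if its latest move was free and was made after time $t_{j-1}+R'$. Let $\mathcal E$ be the event that both of the following hold:

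(a) for each $j\ge1$, all of $H_j$ is ready throughout $[t_j,R]$;

(b) for each $t\in[R,\tau]$ there is a $\sigma$ with $R'\le t-\sigma\le\tau'$ such that all of $H_1,\dots,H_L$ are ready throughout $[\sigma,\sigma+R']$.

This event depends only on the clocks and marks of $H_1,\dots,H_L$, whose members we call the hub vertices.

*The event $\mathcal E$ is likely.* Condition (a) holds if no hub vertex makes a forced move by time $R$ and every vertex of $H_j$ moves during $(t_j-\theta,t_j]$. So it fails with probability at most $\eta/8+Lm_iR\alpha$.

If $i=1$, then (b) follows from (a) provided that no hub vertex makes a forced move by time $\tau=c/\alpha$. This proviso fails with probability at most $Lm_1c$.

If $i>1$, then (a) lets us take $\sigma=t_L$ for all $t\le t_L+\tau'$. To handle later $t$, cut the time after $t_L$ into slots of length $R'+1$. Call a slot *calm* if no hub vertex makes a forced move in it and every hub vertex moves in its first unit of time. Slots are calm independently, with a probability that is bounded below uniformly for $\alpha\le1/2$. It suffices that each window $[t-\tau',t]\subseteq[t_L,\tau]$ contains a calm slot. A union bound over runs of consecutive slots shows that this fails with probability at most $\tau e^{-\Omega(\tau')}$. For small enough $c$, this tends to $0$ with $\alpha$.

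In both cases, $\Pr[\mathcal E]\ge1-\eta/4$ for small $c$ and $\alpha$.

*An idealized process.* Consider the process in which a hub vertex is red exactly when it is ready, while the copies of $\Gamma_{i-1}$ evolve by the usual rule. Condition on clocks and marks of the hub vertices for which $\mathcal E$ holds. The copies are then independent. Each has a fixed input, which is at least $-W_i-2m_i=-W_{i-1}$. The input of a copy in block $j$ is at least $1$ in two situations:

- $H_{j-1}$ is all red and $\beta(t)\ge1$, since then it is at least $m_i-m_i+1$;
- $H_{j-1}$ and $H_j$ are both all red, since then it is at least $2m_i-W_i$.

Hence for each $t\in[t_{j-1}+R',\tau]$, the input of block $j$ is at least $1$ on some interval $[\sigma,\sigma+R']$ with $R'\le t-\sigma\le\tau'$. For $t\le R$ take $\sigma=t-R'$ and use (a), and otherwise use (b). By the induction hypothesis, applied from time $\sigma$, each leaf of block $j$ is red at time $t$ with probability at least $1-\eta'$.

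By Hoeffding's inequality over the copies, at least a $1-2\eta'\ge1-1/(4L)$ fraction of the leaves of block $j$ are red at time $t$, except with probability $\exp(-2\eta'^2M_i)$. We require this, for every $j$, at every time in $(t_{j-1}+R',\tau]$ at which a vertex of $H_j$ moves. The expected number of such moves is at most $Lm_i\tau$. So for a suitable $M_i=\Theta(\log\tau)$, the probability that $\mathcal E$ holds and some requirement fails is at most $\eta/4$.

*Comparison with the real process.* Suppose that $\mathcal E$ and all the requirements hold. We have
$$\Big(1-\frac1{4L}\Big)(2L-j)>\frac{(2L-j)+(2L-j-1)}2 .$$
So at each move up to time $\tau$ that leaves a hub vertex ready, a strict majority of its neighbors are red in the idealized process. By monotonicity and induction over the moves, every vertex that is red in the idealized process is red in the real one. Thus at any $t\in[R,\tau]$, each leaf is red with probability at least $1-\eta/4-\eta/4-\eta'\ge1-\eta$. ∎

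### 5.2. The game.

THEOREM 11. *For all integers $k,K\ge1$ there is a $c>0$ such that the following holds for all small enough $\alpha$. Let $\tau=\mathrm{tow}_k(c/\alpha)$. There is a party affiliation game with $(\log\tau)^{O(1)}$ players on a graph of treewidth less than $2^{k+1}$, an optimal $s^{ad}$, and an initial state, such that with probability at least $1/2$ the cost exceeds $K\cdot\mathbf{OPT}$ at some step after the first $\tau$.*

*Proof.* Take $L=2^{k+3}K$, and build $\Gamma_k$ by Lemma 10 with $\eta=1/8$. Let $\Lambda\ge L$ be its number of leaves. We turn it into a game in three steps.

1. Add a vertex $u$ with a positive edge to every leaf.
2. Make all edges between sources and leaves negative.
3. Join each source to $u$ by $Q$ new positive paths of length two, where $Q$ is one more than the number of edges so far.

Call $u$, the sources, and the midpoints of these paths the *frame*. The number of players is $(\log\tau)^{O(1)}$.

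*Treewidth.* To decompose $\Gamma_i$, take a path with bags $H_{j-1}\cup H_j$. Attach to the $j$th bag the decompositions of the copies in block $j$, with $H_{j-1}\cup H_j$ added to all their bags. Finally add $u$ to every bag, and attach a bag of size three for each midpoint. All bags have size at most $2+2\sum_{i=1}^km_i=2^{k+1}$.

*The optimum.* The all-blue state violates only the negative edges. In every gadget, block 1 holds at most a $2/L$ fraction of the leaves. So there are at most $(2\Lambda/L)\sum_im_i\le2^{k+1}\Lambda/L$ negative edges, and
$$\mathbf{OPT}\le1+2^{k+2}\Lambda/L\le\Lambda/K .$$
A state in which some source differs from $u$ violates at least $Q$ edges, which is more than the all-blue state does. It follows that the frame is monochromatic in every optimum. Let $s^{ad}$ be an optimum in which it is blue.

*The dynamics.* Start with the frame blue and everybody else red. Most edges of each frame vertex are positive edges within the frame, so the frame stays blue forever. A blue source across a negative edge acts as a red source across a positive edge, and $u$ supplies the input $-1=-W_k$. Taking the advice leaves a player at least as red as turning blue does.

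By monotonicity, the state at time $t$ is therefore at least as red as that of a coupled copy of $\Gamma_k$ at time $t+R$, whose input is $1$ on $[0,R]$ and $-1$ afterward. By Lemma 10 and Markov's inequality, with probability at least $3/4$ at least half of the leaves are red at time $\tau-R$. Their edges to $u$ are violated, so the cost exceeds $\Lambda\ge K\cdot\mathbf{OPT}$. The number of steps by then is Poisson with mean $n(\tau-R)\ge2\tau$, and it exceeds $\tau$ with probability $1-o(1)$. ∎

Taking $K$ larger than the factor in Theorem 6 shows that no tower of fixed height bounds the constant $C$ for all minor-closed classes. Taking $k=4$, and noting that $n\ge M_k=\Theta(\log\tau)$, gives games of bounded treewidth that resist advice of strength $\alpha=\Omega(1/\log\log n)$ for $\exp(n^{\Omega(1)})$ steps. So the degree bound in Theorem 7 cannot be dropped.

## 6. Discussion and conclusions.

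The tipping point at $\alpha=1/2$ requires networks with arbitrarily large clique minors. On a network that excludes a fixed minor, any constant rate of compliance buys a constant-factor guarantee. The factor is the same for every rate, and the guarantee outlasts the campaign.

Several questions remain. Under random tie-breaking we have proved only an additive bound, and we do not know whether exact consensus is reached in polynomial time on all planar graphs. We also do not know whether the factor $7+\delta$ can be lowered to $1+\delta$ when the advice is optimal. Finally, the graphs of Theorem 11 are not planar, and the tower in our upper bound is very tall. It would be interesting to find the true dependence on $\alpha$ in the plane.

## Appendix A. Fragile classes.

*Proof of Lemma 1.* DeVos et al. [7] show that for every excluded minor and every $a\ge2$, the vertices can be split into $a$ parts so that deleting any one part leaves bounded treewidth. We delete the lightest part. Dvořák and Sereni [9, Theorem 28] show that a graph of bounded treewidth has a random vertex set, containing each vertex with probability at most $1/a$, whose deletion leaves treedepth bounded in terms of $a$ and the treewidth. Some outcome has at most a $1/a$ fraction of the weight, and we delete that too. Taking $a\ge2/\epsilon$ handles the first class.

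For the second class, Dvořák [8] (see also [9, Theorem 12]) gives such a random set whose deletion leaves components of bounded size, and hence of bounded treedepth.

For the third class we use the standard ball-growing argument. Take a heaviest vertex $v$ of the remaining graph. Let $r$ be the least radius such that the sphere of radius $r+1$ around $v$ has at most $\epsilon$ times the weight of the ball of radius $r$. That ball has weight at least $(1+\epsilon)^rw(v)$ and at most $O(r^d)\,w(v)$, so $r$ is bounded. (If $w(v)=0$, then $r=0$.) Put the sphere into $Z$, remove both ball and sphere, and repeat. In the end $w(Z)\le\epsilon w(N)$, and the components of $G-Z$ have bounded size.

For the density bound, apply Definition 1 with $\epsilon=1/4$, weighting each vertex of $S$ by its degree in $G[S]$ and all others by $0$. At least half of the edges of $G[S]$ avoid $Z$. Each of them joins a vertex of $S$ to one of its fewer than $h$ ancestors. So $D=2h$ will do. ∎
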